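\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tv}[1]{\lVert #1 \rVert_{\mathrm{TV}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pC}{p_{\mathcal{C}}}

\title{A Short Proof of the Resolvability Theorem for the Discrete Memoryless MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frey, Bjelakovi\'c and Sta\'nczak characterized the rates of randomness at which two independent transmitters can approximate an i.i.d.\ output of a finite-alphabet memoryless multiple-access channel (MAC) in variational distance. We give a short proof of their theorem. For the direct part, we observe that the $\chi^2$ bound on the variational distance stays valid when the likelihood ratio is capped at $2$. Jensen's inequality and the weak law of large numbers then finish the argument. For the converse, we couple the output to an exactly i.i.d.\ sequence, after which one elementary inequality gives all three rate constraints. We need neither typical sets nor a quantitative continuity bound for entropy. We also recover the doubly exponential bound on the probability that i.i.d.\ random codebooks fail, for rates that satisfy the constraints of their input distributions strictly.
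\end{abstract}

\section{Introduction}

One way to hide a message from a wiretapper is to make the wiretapper's observation follow nearly the same distribution for every message. The transmitters pay for this with randomness, and channel resolvability determines how much they need. On a multiple-access channel, each of two transmitters holds a codebook and sends a uniformly chosen codeword, independently of the other. The question is how large the two codebooks must be for the output to be close to a prescribed i.i.d.\ sequence.

Frey, Bjelakovi\'c and Sta\'nczak~\cite{FBS} answered this question for finite alphabets and the variational distance. The purpose of this paper is to give a simpler proof of their answer.

\subsection{Literature}

The approximation of output distributions by codebooks goes back to Wyner~\cite{Wyner} and to Han and Verd\'u~\cite{HanVerdu}. Multiple-access versions were studied by Steinberg~\cite{Steinberg}, Yassaee and Aref~\cite{YassaeeAref} and Oohama~\cite{Oohama}. The direct proof in~\cite{FBS} builds on Wiese and Boche~\cite{WieseBoche} and Cuff~\cite{Cuff}. It separates typical from atypical terms, applies a different concentration inequality to each, and shares time between two corner points.

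A shorter method conditions on the transmitted codeword and averages over all the others with Jensen's inequality. Hayashi~\cite{Hayashi} and Hou and Kramer~\cite{HouKramer} used it for the Kullback--Leibler divergence, and Helal, Bloch and Nosratinia~\cite{Helal} applied it to MACs with cribbing. Yassaee~\cite{Yassaee} based one-shot proofs on the fidelity, a bounded measure of closeness. These works are the closest to our direct part, and the averaging step in Lemma~\ref{lem:oneshot} is taken from this method. Cheng, Gao and Berta~\cite{CGB} obtained multi-user exponential bounds without time sharing, even for quantum states, from a mean-zero decomposition and complex interpolation. Deducing doubly exponential concentration from McDiarmid's inequality is an idea of Liu, Cuff and Verd\'u~\cite{LCV}; see also Yagli and Cuff~\cite[Lemma~1]{YagliCuff}.

The converse in~\cite{FBS} rests on a quantitative continuity bound for the entropy of the whole output block. The converses in~\cite{Helal} start from the stronger assumption of vanishing Kullback--Leibler divergence. Ours combines the usual single-letterization step of the rate-distortion converse with a coupling. Couplings were used to make an output exactly i.i.d.\ by Saldi, Linder and Y\"uksel~\cite{SLY} in an achievability proof, and Yu and Tan~\cite{YuTan} expressed channel resolvability as a coupling problem.

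\section{Overview and Main Contributions}

We contribute one simplification to each half of the proof.
\begin{enumerate}
\item Section~\ref{sec:direct} applies Jensen's inequality to a capped likelihood ratio instead of its logarithm. The divergence method needs Pinsker's inequality, followed by a typicality or R\'enyi estimate for an unbounded logarithm. Here a one-line identity takes the place of the first step, and the weak law of large numbers takes the place of the second.
\item Section~\ref{sec:converse} makes the output exactly i.i.d.\ before any entropy is computed. This removes the block entropy estimate with its error terms, as well as the separate argument for the individual rates.
\end{enumerate}

Let $W$ be a channel with inputs in $\cX\times\cY$ and output in $\cZ$, and let $q$ be a distribution on $\cZ$. We write $\pC$ for the output distribution induced by a codebook pair $\mathcal{C}$; formal definitions are in Section~\ref{sec:prelim}. The pair $(R_1,R_2)$ is \emph{achievable} if codebook pairs of these rates can be chosen, one for each block length $n$, so that $\tv{\pC-q^n}\to0$. Closing the set of achievable pairs gives the \emph{resolvability region} $\cS_{W,q}$.

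\begin{theorem}\label{thm:region}
Let $W$ be a memoryless MAC with finite alphabets, $q$ a distribution on $\cZ$, and $\cV$ a finite set with $|\cV|\ge4$. Then $(R_1,R_2)\in\cS_{W,q}$ if and only if there is a joint distribution $p_V\,q_{X|V}\,q_{Y|V}\,W$ of $(V,X,Y,Z)$ such that
\begin{equation}\label{eq:output}
\sum_{x,y}q_{X|V}(x|v)\,q_{Y|V}(y|v)\,W(z|x,y)=q(z)
\end{equation}
for all $v\in\cV$ and $z\in\cZ$, and
\begin{equation}\label{eq:rates}
\begin{aligned}
R_1&\ge I(X;Z|V),\\
R_2&\ge I(Y;Z|V),\\
R_1+R_2&\ge I(X,Y;Z|V).
\end{aligned}
\end{equation}
\end{theorem}

The choice $|\cV|=|\cZ|+3$ is the main result~\cite[Theorem~1]{FBS}. The lemma behind our direct part also yields the accompanying statement on random codebooks~\cite[Theorem~2]{FBS}.

\begin{theorem}\label{thm:random}
Let $W$ be as above, let $(X,Y,Z)\sim q_Xq_YW$, and let $q$ be the distribution of $Z$. Suppose that $R_1>I(X;Z)$, $R_2>I(Y;Z)$ and $R_1+R_2>I(X,Y;Z)$. Draw codebooks of these rates with all letters independent, according to $q_X$ and $q_Y$ respectively. Then there are $\gamma_1,\gamma_2>0$ such that, for all large $n$,
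\[
\Prob\big(\tv{\pC-q^n}>e^{-\gamma_1n}\big)\le\exp(-e^{\gamma_2n}).
\]
\end{theorem}

The second-order and secrecy results of~\cite{FBS} are not treated here.

\section{Notation, Definitions and Prerequisites}\label{sec:prelim}

Alphabets are finite and logarithms are natural. A \emph{channel} $W$ assigns a distribution $W(\cdot|x,y)$ on $\cZ$ to each $(x,y)\in\cX\times\cY$. The $n$-fold products of $W$ and $q$ are $W^n$ and $q^n$. A \emph{codebook pair} $\mathcal{C}$ of block length $n$ and rates $R_1,R_2\ge0$ consists of words $C_1(a)\in\cX^n$, $1\le a\le M_1$, and $C_2(b)\in\cY^n$, $1\le b\le M_2$, not necessarily distinct. Here $M_j=\lceil e^{nR_j}\rceil$; rounding down would only change constant factors below. The induced output distribution is
\[
\pC(z^n):=\frac1{M_1M_2}\sum_{a,b}W^n\big(z^n|C_1(a),C_2(b)\big).
\]
With $[t]^+:=\max\{t,0\}$, the \emph{variational distance} is
\[
\tv{p-q}:=\frac12\sum_z|p(z)-q(z)|=\sum_z[q(z)-p(z)]^+ .
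\]

To handle the three constraints together, we let $U$ range over $X$, $Y$ and $(X,Y)$. In these three cases $R_U$ means $R_1$, $R_2$ and $R_1+R_2$, and $M_U$ means $M_1$, $M_2$ and $M_1M_2$. If $Z\sim q$, the \emph{information density} is $i(u;z):=\log\big(q_{Z|U}(z|u)/q(z)\big)$, so that $\E\,i(U;Z)=I(U;Z)$. Inequalities between vectors are meant componentwise.

Besides the inequalities of Jensen and Chebyshev and the basic properties of entropy, we use three standard facts. The last one is needed only for Theorem~\ref{thm:random}.

\begin{fact}[Coupling {\cite[Section~4.2]{LPW}}]\label{fact:coupling}
The distance $\tv{p-q}$ is the minimum of $\Prob(A\ne B)$ over all pairs of random variables with $A\sim p$ and $B\sim q$.
\end{fact}

\begin{fact}[Carath\'eodory {\cite[Section~17]{Rockafellar}}]\label{fact:cara}
The convex hull of a compact set $F\subseteq\mathbb{R}^d$ is compact, and each of its points is a convex combination of at most $d+1$ points of $F$.
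\end{fact}

\begin{fact}[McDiarmid \cite{McDiarmid}]\label{fact:mcd}
Let $T$ be a function of finitely many independent random variables, and suppose that altering the $j$-th variable alone changes $T$ by at most $c_j$. Then $\Prob(T-\E T\ge t)\le\exp(-2t^2/\sum_jc_j^2)$ for all $t>0$.
\end{fact}

\section{Proof of the Direct Theorem}\label{sec:direct}

We begin with a bound for a single channel use, which we then apply to $W^n$.

\begin{lemma}\label{lem:oneshot}
Let $(X,Y,Z)\sim q_Xq_YW$ and let $q$ be the distribution of $Z$. Let $\mathcal{C}$ consist of $M_1$ letters drawn from $q_X$ and $M_2$ letters drawn from $q_Y$, all independently. Then
\begin{equation}\label{eq:oneshot}
\E\,\tv{\pC-q}^2\le\E\min\Big\{1,\sum_U\frac{e^{i(U;Z)}}{M_U}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Almost surely $\pC$ vanishes wherever $q$ does. We discard these outputs and put $L:=\pC/q$. For $t\ge0$,
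\[
t\min\{1,t-1\}-(t-1)=\min\{1,(t-1)^2\},
\]
as one sees by distinguishing $t\le2$ from $t>2$. The right side is at least $([1-t]^+)^2$. Now $\tv{\pC-q}$ is the $q$-mean of $[1-L]^+$, and the $q$-mean of $L-1$ is zero. Hence
\begin{align}
\tv{\pC-q}^2&\le\sum_zq(z)\big([1-L(z)]^+\big)^2\notag\\
&\le\sum_z\pC(z)\min\{1,L(z)-1\}.\label{eq:capped}
\end{align}
Without the minimum, this would be the usual $\chi^2$ bound.

Take expectations in~\eqref{eq:capped}. Since $L$ is unchanged when either codebook is reordered, the $M_1M_2$ summands of the factor $\pC(z)$ contribute equally. Therefore
\begin{equation}\label{eq:sent}
\E\,\tv{\pC-q}^2\le\E\min\{1,L(Z)-1\},
\end{equation}
where $Z$ is the channel output for the inputs $X:=C_1(1)$ and $Y:=C_2(1)$. The triple $(X,Y,Z)$ has distribution $q_Xq_YW$ and is independent of all other codewords. Given this triple, the mean of $W(Z|C_1(a),C_2(b))/q(Z)$ is thus
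\[
\begin{cases}
e^{i(X,Y;Z)}&\text{if }a=1,\ b=1,\\
e^{i(X;Z)}&\text{if }a=1,\ b\ne1,\\
e^{i(Y;Z)}&\text{if }a\ne1,\ b=1,\\
1&\text{if }a\ne1,\ b\ne1.
\end{cases}
\]
The fractions of pairs $(a,b)$ in these four cases are at most $1/(M_1M_2)$, $1/M_1$, $1/M_2$ and $1$. Consequently
\[
\E\big[L(Z)-1\,\big|\,X,Y,Z\big]\le\sum_U\frac{e^{i(U;Z)}}{M_U}.
\]
As $t\mapsto\min\{1,t\}$ is concave and nondecreasing on $\mathbb{R}$, the conditional Jensen inequality turns~\eqref{eq:sent} into~\eqref{eq:oneshot}.
\end{proof}

\begin{proof}[Proof of the direct part of Theorem~\ref{thm:region}]
Assume~\eqref{eq:output} and~\eqref{eq:rates}. Because $\cS_{W,q}$ is closed, we may increase both rates slightly and take the inequalities~\eqref{eq:rates} to be strict.

For each $n$, fix $v_1,\dots,v_n\in\cV$ in such a way that their empirical distribution tends to $p_V$. Apply Lemma~\ref{lem:oneshot} to $W^n$ with the input distributions $\prod_kq_{X|V}(\cdot|v_k)$ and $\prod_kq_{Y|V}(\cdot|v_k)$. By~\eqref{eq:output}, the output distribution is $q^n$. For each $U$,
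\[
i(U^n;Z^n)=\sum_{k=1}^n\log\frac{q_{Z|U,V}(Z_k|U_k,v_k)}{q(Z_k)}
\]
is a sum of independent, uniformly bounded terms, with total mean $nI(U;Z|V)+o(n)$. Since $R_U>I(U;Z|V)$, Chebyshev's inequality gives $e^{i(U^n;Z^n)}/M_U\to0$ in probability. The minimum in~\eqref{eq:oneshot} lies in $[0,1]$, so its expectation tends to zero. For each $n$, choose a codebook pair for which $\tv{\pC-q^n}^2$ is at most its mean. These pairs achieve $(R_1,R_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Put $T:=\tv{\pC-q^n}$. The functions $\varphi_U(s):=\E\,e^{s(i(U;Z)-R_U)}$ satisfy $\varphi_U(0)=1$ and $\varphi_U'(0)=I(U;Z)-R_U<0$. Choose $s\in(0,1]$ and $\beta>0$ with $\varphi_U(s)\le e^{-2\beta}$ for all three $U$. Since $\min\{1,\sum_Ut_U\}\le\sum_Ut_U^s$ for $t_U\ge0$, Lemma~\ref{lem:oneshot} for $W^n$ with i.i.d.\ inputs gives
\[
(\E T)^2\le\E T^2\le\sum_U\varphi_U(s)^n\le3e^{-2\beta n}.
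\]

Let $R:=\min\{R_1,R_2\}>0$ and fix $0<\gamma_1<\min\{\beta,R/2\}$. Then $\E T\le\frac12e^{-\gamma_1n}$ for large $n$. Replacing one codeword of transmitter $j$ moves $\pC$ by at most $1/M_j$ in variational distance, and so changes $T$ by at most $1/M_j$. The squares of these bounds sum to $1/M_1+1/M_2\le2e^{-nR}$. Fact~\ref{fact:mcd} with $t=\frac12e^{-\gamma_1n}$ yields
\[
\Prob\big(T>e^{-\gamma_1n}\big)\le\exp\Big(-\tfrac14e^{n(R-2\gamma_1)}\Big)
\]
for large $n$. Any $\gamma_2\in(0,R-2\gamma_1)$ therefore has the required property.
\end{proof}

\begin{remark}
Between the corner points, the time-sharing argument in~\cite{FBS} concatenates two shorter codes, so that the resulting codewords are dependent. The proof above works with the i.i.d.\ ensemble of Theorem~\ref{thm:random} at all the stated rates.
\end{remark}

\section{Converse Theorem}\label{sec:converse}

For any distribution $\mu$ on $\cX\times\cY\times\cZ$, with marginals $\mu_X$, $\mu_Y$ and $\mu_Z$, define
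\begin{align*}
J(\mu)&:=\big(I(X;Z),\,I(Y;Z),\,I(X,Y;Z)\big),\\
\Delta(\mu)&:=\tv{\mu-\mu_X\mu_YW},
\end{align*}
where $(X,Y,Z)\sim\mu$. Both maps are continuous. The set
\[
\cK:=\{\mu:\ \mu_Z=q,\ \Delta(\mu)=0\}
\]
is compact, and it consists of the joint distributions in which independent inputs to $W$ produce the output $q$. Let $\cG\subseteq\mathbb{R}^3$ be the convex hull of $J(\cK)$. It is compact by Fact~\ref{fact:cara}.

\begin{theorem}\label{thm:converse}
For every $(R_1,R_2)\in\cS_{W,q}$ there is a point $g\in\cG$ with $g\le(R_1,R_2,R_1+R_2)$.
\end{theorem}

This implies the converse part of Theorem~\ref{thm:region}. Indeed, since $|\cV|\ge4$, Fact~\ref{fact:cara} lets us write $g=\sum_{v\in\cV}p_V(v)J(\mu^{(v)})$ with every $\mu^{(v)}\in\cK$, repeating a point with weight zero if necessary. Take $\mu^{(v)}$ as the distribution of $(X,Y,Z)$ given $V=v$. Then~\eqref{eq:output} holds for every $v$, and the components of $g$ are the right sides of~\eqref{eq:rates}.

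We first consider a fixed block length.

\begin{lemma}\label{lem:converse}
Let $\mathcal{C}$ be a codebook pair of block length $n$, and put $\delta:=\tv{\pC-q^n}$. There are distributions $\mu_1,\dots,\mu_n$ on $\cX\times\cY\times\cZ$, each with $Z$-marginal $q$ and $\Delta(\mu_k)\le\delta$, such that
\[
\sum_{k=1}^nJ(\mu_k)\le\big(\log M_1,\ \log M_2,\ \log(M_1M_2)\big).
\]
\end{lemma}

\begin{proof}
Let $X^n$ and $Y^n$ be the independently and uniformly chosen codewords, and let $Z^n\sim\pC$ be the output. By Fact~\ref{fact:coupling}, we can generate from $Z^n$ a sequence $\tilde Z^n\sim q^n$ with $\Prob(\tilde Z^n\ne Z^n)=\delta$. Let $\mu_k$ be the distribution of $(X_k,Y_k,\tilde Z_k)$. Its $Z$-marginal is $q$. The triple $(X_k,Y_k,Z_k)$ has distribution $(\mu_k)_X(\mu_k)_YW$ and differs from $(X_k,Y_k,\tilde Z_k)$ with probability at most $\delta$. Thus $\Delta(\mu_k)\le\delta$, again by Fact~\ref{fact:coupling}.

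For each $U$, the word $U^n$ takes at most $M_U$ values. As the $\tilde Z_k$ are independent,
\begin{align*}
\log M_U\ge I(U^n;\tilde Z^n)&=\sum_kH(\tilde Z_k)-H(\tilde Z^n|U^n)\\
&\ge\sum_k\big(H(\tilde Z_k)-H(\tilde Z_k|U_k)\big).
\end{align*}
The last sum is the component of $\sum_kJ(\mu_k)$ that belongs to $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Since $\cG$ is compact, the rate pairs that satisfy the conclusion form a closed set. So we may assume that $(R_1,R_2)$ is achievable. Lemma~\ref{lem:converse} then provides distributions $\mu_{n,k}$, $1\le k\le n$, with $Z$-marginal $q$ and $\max_k\Delta(\mu_{n,k})\to0$.

However the indices $k(n)$ are chosen, every subsequence of $(\mu_{n,k(n)})_n$ has a limit point, and this point lies in $\cK$. In particular $\cK$ is nonempty. Choosing $k(n)$ to maximize the distance of $J(\mu_{n,k})$ from $\cG$, we obtain from the continuity of $J$ that
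\[
\max_k\operatorname{dist}\big(J(\mu_{n,k}),\cG\big)\to0 .
\]
Because $\cG$ is convex, the averages $g_n:=\frac1n\sum_kJ(\mu_{n,k})$ also satisfy $\operatorname{dist}(g_n,\cG)\to0$. They therefore have a limit point $g\in\cG$. Finally, $\frac1n\log M_U\to R_U$, so the inequality of Lemma~\ref{lem:converse} gives $g\le(R_1,R_2,R_1+R_2)$.
\end{proof}

\begin{remark}
It matters that~\eqref{eq:output} holds for every $v$. The converse as stated in~\cite[Theorem~8]{FBS} asserts it only on average over $V$, although the letterwise estimate in its proof contains the necessary information. The averaged condition alone is too weak: if $Z=X$ and $q$ is uniform on two letters, then $V=X$ satisfies it and makes all right sides of~\eqref{eq:rates} vanish, whereas $R_1\ge\log2$ is required. Above, the condition for every $v$ is built into the set $\cK$.
\end{remark}

\end{document}
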